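# The Price of Common Knowledge: Exact Limits of Private Gradient Recycling on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

DPDR (Liu et al., 2024) seeks to save privacy budget by recycling the direction that gradients share. We ask how much any such method can save. We consider all methods that adaptively release Gaussian-noised sums of per-record functions. Poisson-sampled methods are included, with budget measured by their central-limit privacy parameter. We prove that information about the whole dataset and information about individual records are charged *additively* to the budget.

For Gaussian records with a Gaussian prior on their mean, the resulting lower bound is exact, including its constant, as the sample size $n$ and dimension $d$ grow with $\log n=o(d)$. Three results follow in this limit. First, on an isotropic quadratic loss with arbitrarily coherent gradients, full-batch DP-SGD with an explicit schedule is optimal in the class, for every fixed number of $d$-dimensional releases. Second, on a fixed gradient stream, optimal recycling replaces one trace in the privacy cost by a log-determinant. Third, on the quadratic loss, arbitrary zero-concentrated private mechanisms (under zero-out adjacency) save at most a further factor of two. This factor is approached at high accuracy.

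## 1 Introduction

DP-SGD [2] clips per-sample gradients and adds Gaussian noise proportional to the clipping bound. Liu et al. [1] observe that early gradients share a direction, which they call *common knowledge*, and argue that DP-SGD pays for it repeatedly. Their method, DPDR, splits each gradient along the previous noisy gradient and spends most of its budget on the orthogonal *incremental information*.

This suggests a large design space. A method could remember all earlier releases, predict the next gradient, or transform each record nonlinearly before summing. Worst-case lower bounds [3] do not say how much these choices gain on coherent gradients. They also ignore constant factors, which is the scale on which variants of DP-SGD usually compete.

We give an exact answer in a Gaussian model. Suppose that the initial mean gradient has mean-square norm $R^2$, and that each record adds an individual part of mean-square norm $\kappa^2$. We want mean-square error $v<R^2$ under $(\mu^2/2)$-zero-concentrated differential privacy (zCDP). Put

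$$
\ell=\log\frac{R^2}{v},\qquad J=\kappa^2\Big(\frac1v-\frac1{R^2}\Big). \tag{1}
$$

Here $\ell$ is the price of common knowledge and $J$ is the price of protecting individual variation. The limits below fix the model parameters and let $n,d\to\infty$ with $\log n=o(d)$.

Our contributions are as follows.

- We prove a budget inequality for all adaptive Gaussian sum methods, which we call *recycling methods*. It holds for every data distribution and all finite $n\ge2$ and $d$ (Theorem 1).
- On the isotropic Gaussian quadratic, the least $n^2\mu^2/d$ for a recycling method with $T$ releases of dimension $(1+o(1))d$ tends to $T(e^{\ell/T}-1)+J$. Full-batch DP-SGD attains it. With unrestricted releases, the limit is $\ell+J$ (Theorem 4).
- For Gaussian gradient streams with isotropic coordinates and arbitrary nondegenerate correlation over time, we find the exact limiting price of each online accuracy profile (Theorem 5).
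- On the quadratic, every zCDP mechanism pays at least $\max\{\ell,J\}$ in the limit. We construct one that pays $(1+o(1))\max\{\ell,J\}$ as $\ell\to\infty$. The worst-case loss from using sums on this problem is therefore exactly a factor of two in $\mu^2$ (Theorem 6).

## 2 Related Work

**Reusing released gradients.** Besides DPDR, AdaCliP [4] recenters gradients, DIFF2 [5] privatizes per-sample differences, and matrix mechanisms [6] correlate noise over time. These papers analyze particular algorithms or linear families. Menart and Nikolov [7] bound the running time of general private-oracle methods. We bound the privacy budget of arbitrary nonlinear, adaptive sum methods, with the exact constant.

**Private Gaussian means.** Kamath et al. [8] and CoinPress [9] estimate an identity-covariance Gaussian mean of norm at most $R$ to error $\alpha$, under $\rho$-zCDP, from
$$\widetilde O\big(d/\alpha^2+d/(\alpha\sqrt\rho)+\sqrt{d\log R/\rho}\big)$$
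samples. CoinPress already uses repeated recentering. Fingerprinting [8] and packing [10] justify the two privacy terms separately. Chen et al. [11] obtain the optimal constant on the non-private term, and Nikolov and Tang [12] prove near-optimality of Gaussian noise among unbiased mechanisms. To our knowledge, earlier work does not determine exactly how the two privacy terms combine. In our Bayesian formulation they add for sum methods, while general mechanisms pay only their maximum at high accuracy.

**Information theory.** Our upper bound uses the Kalman recursion in the manner of the Schalkwijk–Kailath feedback code [13]. The two variances in our converse also appear in converses for multiple-access channels with feedback [14]. The value $\ell+J$ is twice Oohama's rate-distortion function for the Gaussian CEO problem [15]. Gastpar [16] proved that linear transmission is exactly optimal in a related sensor network without feedback. Leave-one-out mutual information has been used as a stability measure [17].

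## 3 Preliminaries

A dataset is $X=(x_1,\dots,x_n)$ with $n\ge2$. We use zero-out adjacency: two datasets are neighbors if one is obtained from the other by replacing a record with the null record $\bot$. We write $\bar x$ for the mean, $x_{-i}$ for all records but $x_i$, and $\mathsf I$ for mutual information. Logarithms are natural, and $\operatorname{clip}(x,C)$ is the projection of $x$ onto the centered ball of radius $C$.

**Definition 1 (zCDP [10]).** A mechanism is $\rho$-zCDP if its output laws on any two neighbors have Rényi divergence of order $\alpha$ at most $\rho\alpha$, for all $\alpha>1$.

We use group privacy [10]: for datasets joined by a chain of $k$ neighboring pairs, the KL divergence is at most $k^2\rho$. We also use a pairwise form of composition, due in essence to Feldman and Zrnic [18]. All proofs are in the Appendix.

**Lemma 1 (Pairwise composition).** Let $Y_t=f_t(X;Y_{<t})+\xi_t$, with independent standard Gaussian vectors $\xi_t$. Suppose that $\sum_t\|f_t(X;y_{<t})-f_t(X';y_{<t})\|^2\le\mu^2$ for all neighbors $X,X'$ and all transcripts $y$. Then $Y$ is $(\mu^2/2)$-zCDP.

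Privacy is always required on all datasets. Accuracy is measured in the following model, whose parameters are public.

**Assumption 1 (Gaussian records).** The records are $x_i=\theta+z_i$, where $\theta,z_1,\dots,z_n$ are independent centered Gaussian vectors and $\operatorname{Cov}(z_i)=\Sigma\succ0$. We write $\Lambda=\operatorname{Cov}(\bar x)$, so $\Lambda\succeq\Sigma/n$.

## 4 Proposed Methods

We first define the class of methods covered by the lower bound, and then give the member that attains it.

### 4.1 Recycling Methods

**Definition 2 (Recycling method).** At step $t$, the method chooses functions $\varphi_{t,i}$ with values in $\mathbb R^{d_t}$ and $\varphi_{t,i}(\bot)=0$. The choice may depend on all earlier releases and on public randomness. The method releases

$$
Y_t=\sum_{i\in B_t}u_{t,i}+\xi_t,\qquad u_{t,i}=\varphi_{t,i}(x_i),\quad \xi_t\sim\mathcal N(0,I).
$$

The number of steps and the dimensions are fixed in advance, and $N=\sum_td_t$. The transcript $Y$ includes the public randomness. The *budget* $\mu^2$ is defined in one of two ways.

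- **Full batch.** Here $B_t=[n]$, and $\sum_t\|u_{t,i}\|^2\le\mu^2$ for every $i$, record and transcript.
- **Poisson sampling.** Each index joins $B_t$ independently with probability $q_t\in(0,1)$, and $\|u_{t,i}\|\le1/\sigma_t$. The parameters $q_t,\sigma_t$ are fixed in advance, and
$$
\mu^2=\sum_tq_t^2\big(e^{1/\sigma_t^2}-1\big)\Big(\frac1{1-q_t}+\frac1{nq_t}\Big). \tag{2}
$$

A full-batch method is $(\mu^2/2)$-zCDP by Lemma 1. Formula (2) is an accounting parameter, not a finite-sample zCDP guarantee. Without its last factor, it is the squared Gaussian-DP parameter from the central limit theorem for subsampled training [19]. That factor tends to one when $q_t\to0$ and $nq_t\to\infty$. It is below $1.01$ for batches of 256 from 50,000 records.

The class contains DP-SGD, DP-Adam, recentered clipping, per-sample gradient differences, and matrix mechanisms with a public batch schedule. It also contains DPDR, with its coefficient vector $\alpha$ clipped in norm. A decomposition step uses

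$$
u_{t,i}=\Big(\frac{\operatorname{clip}(g_\perp,C_\perp)}{\sigma_\perp C_\perp},\ \frac{\operatorname{clip}(\alpha,C_\alpha)}{\sigma_\alpha C_\alpha}\Big),\qquad \sigma_t^{-2}=\sigma_\perp^{-2}+\sigma_\alpha^{-2},
$$

and releases $d+m$ coordinates for a model with $m$ layers.

### 4.2 Recentering at the Posterior Mean

DPDR recycles the last noisy gradient. Algorithm 1 recycles the Kalman estimate formed from all earlier releases. Throughout, $\Lambda$, $\Sigma$ and the $\Delta_t$ in this algorithm have the form $A\otimes I_d$.

> **Algorithm 1: Posterior recentering**
>
> **Input:** precision increments $\Delta_1,\dots,\Delta_T\succeq0$ and $\beta\in(0,1)$.
>
> Set $c_0=0$, $V_0=\Lambda$ and $\zeta=\sqrt{2\log(nT/\beta)/d}$. For $t=1,\dots,T$:
>
> 1. Set $C_t=(1+\zeta)\sqrt{\operatorname{tr}\big(\Delta_t(V_{t-1}+\Sigma)\big)}$.
> 2. Release $Y_t=\frac1n\sum_{i:\,x_i\ne\bot}\operatorname{clip}\big(\Delta_t^{1/2}(x_i-c_{t-1}),C_t\big)+\xi_t$.
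> 3. Set $V_t=(V_{t-1}^{-1}+\Delta_t)^{-1}$ and $c_t=c_{t-1}+V_t\Delta_t^{1/2}Y_t$.
> 4. Report $w_t=\operatorname{clip}(c_t,2\sqrt{\operatorname{tr}\Lambda})$.

**Discussion.** The clipping bound pays for two things. The uncertainty $V_{t-1}$ about the mean shrinks as knowledge accumulates. The spread $\Sigma$ of the records does not. The next section shows that neither payment can be avoided.

## 5 Privacy Analysis

DPDR applies the Pythagorean theorem to a single gradient. We apply it across records, splitting the contributions $u_{t,i}$ into their mean and their deviations. The mean limits what is learned about the dataset. The deviations limit what is learned about one record when the others are known.

**Theorem 1 (Budget inequality).** For every distribution of $X$ and every recycling method,

$$
N\big(e^{2\mathsf I(X;Y)/N}-1\big)+\frac{2(n-1)^2}{n}\sum_{i=1}^n\mathsf I(x_i;Y\mid x_{-i})\le n^2\mu^2 .
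$$

The first term is at least $2\mathsf I(X;Y)$ for every $N$. Accurate estimation requires both kinds of information, whatever mechanism is used.

**Lemma 2 (Information needed for accuracy).** Under Assumption 1, let $Y$ be any output with $\mathsf I(X;Y)<\infty$. Then $V=\operatorname{Cov}(\bar x-\mathbb E[\bar x\mid Y])$ is positive definite, and $M=V^{-1}-\Lambda^{-1}\succeq0$ satisfies

$$
2\mathsf I(X;Y)\ge\log\det(I+\Lambda M),\qquad
\frac2n\sum_i\mathsf I(x_i;Y\mid x_{-i})\ge\log\det\Big(I+\frac{\Sigma M}{n^2}\Big).
$$

Substituting Lemma 2 into Theorem 1 gives our lower bound.

**Theorem 2 (Lower bound).** Under Assumption 1, with $M$ as in Lemma 2, every recycling method satisfies

$$
n^2\mu^2\ge N\big(\det(I+\Lambda M)^{1/N}-1\big)+(n-1)^2\log\det\Big(I+\frac{\Sigma M}{n^2}\Big).
$$

The first term on the right is at least $\log\det(I+\Lambda M)$.

**Theorem 3 (Guarantee of Algorithm 1).** Let $M=\sum_t\Delta_t$. Algorithm 1 is a full-batch recycling method with

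$$
n^2\mu^2=(1+\zeta)^2\Big(\sum_t\operatorname{tr}(\Delta_tV_{t-1})+\operatorname{tr}(\Sigma M)\Big).
$$

Under Assumption 1, each error $\bar x-w_t$ equals an $\mathcal N(0,V_t)$ vector outside an event of probability at most $\beta'=\beta+e^{-d/2}$. Moreover,
$$\mathbb E\|\bar x-w_t\|^2\le\operatorname{tr}V_t+12\sqrt{\beta'}\operatorname{tr}\Lambda .$$

## 6 Convergence Analysis

We now apply these bounds to a training problem and to a gradient stream. "In the limit" means $n,d\to\infty$ with $\log n=o(d)$, with the model parameters and target accuracy fixed. Taking $\beta=1/n$ then gives $\zeta,\beta'\to0$ for fixed $T$.

**Assumption 2 (Coherent quadratic).** Assumption 1 holds in $\mathbb R^d$ with $\Lambda=(R^2/d)I$ and $\Sigma=(\kappa^2/d)I$. The loss is $\mathcal L(w)=\frac1{2n}\sum_i\|w-x_i\|^2$, so $\nabla\mathcal L(w)=w-\bar x$.

At $w=0$, the correlation between two per-sample gradients tends to $R^2/(R^2+\kappa^2)$, which can be arbitrarily close to one. It fades as $w$ approaches the minimizer. This is the pattern that motivates DPDR.

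**Theorem 4 (DP-SGD is optimal among recycling methods).** Under Assumption 2, let $0<v<R^2$. With $\ell,J$ from (1), put $F_T=T(e^{\ell/T}-1)+J$.

(a) Every recycling method whose output satisfies $\mathbb E\|\nabla\mathcal L(w)\|^2\le v$ has
$$
\frac{n^2\mu^2}{d}\ge\frac{(n-1)^2}{n^2+J}\,F_{N/d}\ge\frac{(n-1)^2}{n^2+J}\,(\ell+J).
$$

(b) Put $v_t=R^2e^{-\ell t/T}$ and $\gamma=1-e^{-\ell/T}$. Run $T$ steps of full-batch DP-SGD from $0$ with step size $\gamma$. At step $t$, clip at $b_t=(1+\zeta)\sqrt{v_{t-1}+\kappa^2}$ and add $\mathcal N(0,\frac{v_t}{\gamma d}I)$ to the average gradient. Output the last iterate projected to radius $2R$. Then
$$
\frac{n^2\mu^2}{d}=(1+\zeta)^2F_T,\qquad \mathbb E\|\nabla\mathcal L(w)\|^2\le v+12R^2\sqrt{\beta'} .
$$

In the limit, the least value of $n^2\mu^2/d$ is therefore $F_T$ when $T$ is fixed and $N\le(1+o(1))Td$. It is $\ell+J$ when $N$ is unrestricted.

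On this problem, no recycling method improves on tuned full-batch DP-SGD even by a constant factor. The reason is that the iterate already stores the common knowledge: the gradient $w-x_i$ is a recentered record, up to sign.

Recycling can help when the gradients do not shrink in response to what has been learned. To model this, let a record consist of $p$ blocks in $\mathbb R^d$, representing its gradients at $p$ times.

An *online* method has $p$ stages of finitely many steps each, and stage $s$ reads only the first $s$ blocks. After each stage it estimates $\bar x$. The *error matrix* of an error $\mathsf e=(\mathsf e^1,\dots,\mathsf e^p)$ has entries $\mathbb E\langle \mathsf e^a,\mathsf e^b\rangle/d$. Call a sequence $0\preceq M_1\preceq\dots\preceq M_p$ of $p\times p$ matrices *causal* if each $M_s$ vanishes outside its leading $s\times s$ block.

**Theorem 5 (Exact price of a gradient stream).** Fix positive definite $p\times p$ matrices $\Lambda,\Sigma$. Let Assumption 1 hold with covariances $\Lambda\otimes I_d$ and $\Sigma\otimes I_d$.

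(a) For any online recycling method, the posterior means have error matrices $(\Lambda^{-1}+M_s)^{-1}$ for some causal sequence.

(b) Fix a causal sequence and put $M=M_p$. In the limit, the least $n^2\mu^2/d$ with which an online recycling method achieves error matrices at most $(\Lambda^{-1}+M_s)^{-1}+o(1)$ at all stages is
$$
\underbrace{\log\det(I+\Lambda M)}_{\text{common knowledge}}+\underbrace{\operatorname{tr}(\Sigma M)}_{\text{individual variation}}. \tag{3}
$$

Making the same linear measurements without recentering, with clipping bounds enlarged accordingly, costs $\operatorname{tr}(\Lambda M)+\operatorname{tr}(\Sigma M)$. Optimal recycling thus changes only the first trace. If $\Lambda\preceq c\Sigma$, it saves at most a factor $1+c$, however slowly the mean gradient changes.

Finally, we remove the restriction to sums.

**Theorem 6 (All mechanisms).** Let Assumption 2 hold and $0<v<R^2$.

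(a) Every $(\mu^2/2)$-zCDP mechanism with $\mathbb E\|\nabla\mathcal L(w)\|^2\le v$ satisfies
$$
n^2\mu^2/d\ge\max\{\ell,\ n^2\log(1+J/n^2)\}.
$$

(b) For each $\tau>0$ there is an $\ell_0$ with the following property. For fixed $R,\kappa,v$ with $\ell\ge\ell_0$, there are $(\mu^2/2)$-zCDP mechanisms that in the limit satisfy
$$
\mathbb E\|\nabla\mathcal L(w)\|^2\le v+o(1),\qquad n^2\mu^2/d\le(1+\tau)\max\{\ell,J\}.
$$

The limiting ratio between the best recycling budget and the best unrestricted budget is thus at most two. It tends to two along $\ell=J\to\infty$. The mechanism in (b) makes different neighboring pairs pay the two prices. Tightly clustered datasets pay for the late steps, and all other datasets pay for the early steps. We do not claim that this mechanism is computationally efficient.

## 7 Numerical Examples

These examples evaluate the limiting formulas. They are not training experiments.

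**Number of releases.** Take $R^2=1$, $\kappa^2=0.01$ and $v=10^{-3}$ in Theorem 4.

| Releases $T$ | 1 | 2 | 10 | 50 | unrestricted |
|---|---|---|---|---|---|
| Optimal $n^2\mu^2/d$ | 1009.0 | 71.2 | 19.9 | 17.4 | 16.9 |

Fifty steps of DP-SGD come within about 3% of the best recycling method of any length.

**Slowly changing gradients.** In Theorem 5, take $\Lambda_{st}=0.99^{|s-t|}$ and $\Sigma_{ss}=\kappa^2$. At each stage, measure only the current gradient, bringing its error down to $v=0.1$. After the first stage, the prediction error is $P=0.99^2v+1-0.99^2$.

By (3), this profile costs $\log(P/v)+\kappa^2(1/v-1/P)$ per stage. Without recentering, it costs $(1+\kappa^2)(1/v-1/P)$. The saving is a factor of $9.2$ as $\kappa^2\to0$, of $1.8$ at $\kappa^2=1$, and of $1.09$ at $\kappa^2=10$.

## 8 Conclusion

Adaptive Gaussian sum methods pay additively for common knowledge and for individual variation. In high-dimensional Gaussian models, this determines the exact value of recycling. It gains nothing over tuned full-batch DP-SGD on the isotropic quadratic, and it replaces a trace by a log-determinant on a fixed stream.

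These results do not rule out gains over DP-SGD with a fixed clipping bound or a small batch, or gains on neural networks. Theorem 1 still applies in those settings. Extending the exact constants to non-Gaussian data would require an analogue of Lemma 2 and a matching algorithm.

## Appendix: Proofs

We use two standard facts. For any conditional law $Q$,

$$
\mathsf I(A;B\mid C)\le\mathbb E\,\mathrm{KL}(P_{B\mid A,C}\,\|\,Q_{B\mid C}). \tag{4}
$$

For a centered Gaussian vector $g$ with covariance at most $G$, and any $a\ge0$,

$$
\Pr\big[\|g\|>\sqrt{\operatorname{tr}G}+a\sqrt{\|G\|}\big]\le e^{-a^2/2}. \tag{5}
$$

### A.1 Lemma 1

Let $\delta_t=f_t(X;Y_{<t})-f_t(X';Y_{<t})$. Under $X$, the log-likelihood ratio is $Z=\sum_t\langle\delta_t,\xi_t\rangle+\frac12\sum_t\|\delta_t\|^2$. Each $\delta_t$ is determined before $\xi_t$ is drawn, so
$$\mathbb E\exp\Big(s\sum_t\langle\delta_t,\xi_t\rangle-\frac{s^2}2\sum_t\|\delta_t\|^2\Big)=1 .$$
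Hence $\mathbb Ee^{sZ}\le e^{s(s+1)\mu^2/2}$ for every $s>0$. This is the required bound at order $\alpha=s+1$. ∎

### A.2 Theorem 1

For vectors $a_1,\dots,a_n$ in a Hilbert space, let $\bar a$ be their mean and $\bar a_{-i}$ the mean of all but $a_i$. Since $a_i-\bar a=\frac{n-1}n(a_i-\bar a_{-i})$, the Pythagorean theorem gives

$$
\|n\bar a\|^2+\frac{(n-1)^2}{n}\sum_i\|a_i-\bar a_{-i}\|^2=n\sum_i\|a_i\|^2. \tag{6}
$$

Treat the public randomness as a release $Y_0$ independent of $X$.

**Information about the dataset.** Let $A=\sum_t\mathbb E\|\sum_{i\in B_t}u_{t,i}\|^2$ and $s=A/N$. The chain rule gives $\mathsf I(X;Y)\le\sum_t\mathsf I(X,B_t;Y_t\mid Y_{<t})$. Applying (4) with $Q=\mathcal N(0,(1+s)I)$ at each step,

$$
2\mathsf I(X;Y)\le N\log(1+s)+\frac{A+N}{1+s}-N=N\log(1+A/N).
$$

The first term in the theorem is therefore at most $A$.

**Full batch.** Given $x_{-i}$ and $Y_{<t}$, the vectors $u_{t,j}$ with $j\ne i$ are known. Apply (4) with $Q=\mathcal N(n\bar u_{t,-i},I)$ to obtain

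$$
2\mathsf I(x_i;Y_t\mid x_{-i},Y_{<t})\le\mathbb E\|u_{t,i}-\bar u_{t,-i}\|^2 .
$$

Sum over $t$ and $i$, and use (6). The left side of the theorem is at most $n\sum_{i,t}\mathbb E\|u_{t,i}\|^2\le n^2\mu^2$.

**Poisson sampling.** Fix a step and drop the index $t$ from $q,\sigma,u$. In $L^2$ of the standard Gaussian measure, put
$$\Phi_i(y)=\exp\big(\langle u_i,y\rangle-\|u_i\|^2/2\big)-1 .$$
Then $\|\Phi_i\|^2=e^{\|u_i\|^2}-1$. The inner products of $\Phi_i$ with the coordinate functions are the coordinates of $u_i$, so Bessel's inequality gives $\|\bar u\|\le\|\bar\Phi\|$. This step therefore contributes at most $q^2\mathbb E\|n\bar\Phi\|^2+nq/\sigma^2$ to $A$.

To bound $\mathsf I(x_i;Y_t\mid x_{-i},Y_{<t})$, condition also on $B_t\setminus\{i\}$. This set is independent of $(X,Y_{<t})$, so the information can only increase. After subtracting the other records' contributions, $Y_t$ has density $1+q\Phi_i$ with respect to the standard Gaussian.

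Use the density $1+q\bar\Phi_{-i}$ as the reference in (4). Both densities are at least $1-q$. Taylor's theorem gives $f\log(f/g)-f+g\le(f-g)^2/(2\min\{f,g\})$ for positive $f,g$. Thus

$$
2\mathsf I(x_i;Y_t\mid x_{-i},Y_{<t})\le\frac{q^2}{1-q}\,\mathbb E\|\Phi_i-\bar\Phi_{-i}\|^2 .
$$

By (6) applied to the $\Phi_i$, the step contributes in total at most
$$\frac{n^2q^2(e^{1/\sigma^2}-1)}{1-q}+\frac{nq}{\sigma^2}.$$
Use $1/\sigma^2\le e^{1/\sigma^2}-1$ and sum over the steps to obtain $n^2\mu^2$. ∎

### A.3 Lemma 2

Write $h$ for differential entropy, $\mathsf e=\bar x-\mathbb E[\bar x\mid Y]$ and $r_i=x_i-\bar x$. We have $V\preceq\Lambda$. If $V$ were singular, $Y$ would determine a nondegenerate Gaussian linear functional of $X$, and $\mathsf I(X;Y)$ would be infinite.

Gaussians maximize entropy at a given covariance, so $h(\bar x\mid Y)\le\frac12\log\det(2\pi eV)$. Hence $2\mathsf I(X;Y)\ge\log\det(\Lambda V^{-1})$, which is the first inequality.

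For the second, define

$$
s_i=\Sigma^{-1}r_i+\tfrac1nV^{-1}\mathsf e,\qquad K=\big(1-\tfrac1n\big)\Sigma^{-1}+\tfrac1{n^2}V^{-1}.
$$

The vector $s_i$ equals $Kx_i$ plus a function of $(Y,x_{-i})$. Therefore

$$
h(x_i\mid Y,x_{-i})\le\tfrac12\log\det\big(2\pi e\operatorname{Cov}(s_i)\big)-\log\det K .
$$

We have $\operatorname{Cov}(r_i)=(1-1/n)\Sigma$. Since $\sum_ir_i=0$, the cross terms between $r_i$ and $\mathsf e$ cancel on averaging over $i$. It follows that $\frac1n\sum_i\operatorname{Cov}(s_i)=K$. By concavity of $\log\det$,

$$
\frac1n\sum_ih(x_i\mid Y,x_{-i})\le\tfrac12\log\det(2\pi eK^{-1}). \tag{7}
$$

The density of $X$ is proportional to $\exp(-\frac12\sum_ir_i^\top\Sigma^{-1}r_i-\frac12\bar x^\top\Lambda^{-1}\bar x)$. Given $x_{-i}$, the record $x_i$ is thus Gaussian with precision

$$
K_0=\big(1-\tfrac1n\big)\Sigma^{-1}+\tfrac1{n^2}\Lambda^{-1}\preceq\Sigma^{-1},
$$

where we used $\Lambda\succeq\Sigma/n$. Since $K=K_0+M/n^2$, subtracting (7) from $h(x_i\mid x_{-i})$ gives

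$$
\frac2n\sum_i\mathsf I(x_i;Y\mid x_{-i})\ge\log\det\Big(I+\frac{M^{1/2}K_0^{-1}M^{1/2}}{n^2}\Big)\ge\log\det\Big(I+\frac{\Sigma M}{n^2}\Big).\qquad∎
$$

### A.4 Theorem 3

Each contribution at step $t$ has norm at most $C_t/n$. This gives the stated budget $n^2\mu^2=\sum_tC_t^2$.

Now run the algorithm without clipping, using the same noise. In this run, $\mathsf e_t=\bar x-c_t$ satisfies

$$
\mathsf e_t=V_t\big(V_{t-1}^{-1}\mathsf e_{t-1}-\Delta_t^{1/2}\xi_t\big).
$$

By induction, $\mathsf e_t\sim\mathcal N(0,V_t)$ and $\operatorname{Cov}(\mathsf e_t,\bar x)=V_t$. Consequently $\operatorname{Cov}(c_t)=\Lambda-V_t\preceq\Lambda$.

The error $\mathsf e_t$ depends only on $\bar x$ and the noise, so it is independent of $r_i=x_i-\bar x$. The vector $\Delta_t^{1/2}(x_i-c_{t-1})$ is therefore centered Gaussian with covariance at most
$$G_t=\Delta_t^{1/2}(V_{t-1}+\Sigma)\Delta_t^{1/2}.$$
The Kronecker form gives $\|G_t\|\le\operatorname{tr}G_t/d$. By (5), this vector has norm greater than $C_t$ with probability at most $\beta/(nT)$. The clipped and unclipped runs thus agree with probability at least $1-\beta$.

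Also by (5), the unclipped $c_t$ has norm greater than $2\sqrt{\operatorname{tr}\Lambda}$ with probability at most $e^{-d/2}$. This proves the coupling claim. Finally, $\mathbb E\|\bar x\|^4\le3(\operatorname{tr}\Lambda)^2$ gives

$$
\big(\mathbb E\|\bar x-w_t\|^4\big)^{1/2}\le(2+3^{1/4})^2\operatorname{tr}\Lambda\le12\operatorname{tr}\Lambda. \tag{8}
$$

Cauchy–Schwarz on the exceptional event gives the error bound. ∎

### A.5 Theorem 4

**(a)** Write the eigenvalues of $V$ as $s_1/d,\dots,s_d/d$. The posterior mean minimizes mean-square error, so the average of the $s_j$ is at most $v$.

The functions $\log(R^2/s)$ and $\log\big(1+\kappa^2(1/s-1/R^2)/n^2\big)$ are convex and decreasing in $s$. For the second, note that it equals $\log(a+b/s)$ with $a,b>0$, because $R^2\ge\kappa^2/n$. Jensen's inequality gives

$$
\log\det(I+\Lambda M)\ge d\ell,\qquad \log\det(I+\Sigma M/n^2)\ge d\log(1+J/n^2). \tag{9}
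$$

Substitute these into Theorem 2 and use $\log(1+J/n^2)\ge J/(n^2+J)$.

**(b)** In Algorithm 1, take $\Delta_t=d(1/v_t-1/v_{t-1})I$. Then $V_t=(v_t/d)I$ and $V_t\Delta_t=\gamma I$. The update of $c_t$ is exactly the stated DP-SGD step. Moreover,
$$\sum_t\operatorname{tr}(\Delta_tV_{t-1})=dT(e^{\ell/T}-1),\qquad \operatorname{tr}(\Sigma M)=dJ,$$
so Theorem 3 applies.

The limiting statements follow because $F_T$ is continuous in $(T,v)$ and decreases to $\ell+J$ as $T\to\infty$. ∎

### A.6 Theorem 5

**(a)** Let $W_s$ be the error matrix of the posterior mean after stage $s$. Further conditioning reduces error covariance, so $\Lambda\succeq W_1\succeq\dots\succeq W_p$. These matrices are positive definite by Theorem 1 and Lemma 2.

Gaussian regression gives $\bar x_{>s}=(A\otimes I_d)\bar x_{\le s}+g$, with $\operatorname{Cov}(g)=S\otimes I_d$. The vector $g$ is independent of $(\bar x_{\le s},r_1,\dots,r_n)$. It is therefore jointly independent of $\bar x_{\le s}$ and the first $s$ stages of the transcript.

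It follows that $W_s$ and $\Lambda$ have the same regression matrix $A$ and the same Schur complement $S$. By block inversion, $W_s^{-1}-\Lambda^{-1}$ vanishes outside its leading $s\times s$ block.

**(b), lower bound.** Let $W$ be the method's final error matrix. Apply one public Haar-random orthogonal map of $\mathbb R^d$ to every block, run the method, and undo the map on its estimate.

The result is a recycling method with the same budget. Because the data law is invariant, its error has second-moment matrix $W\otimes I_d$. Its posterior mean thus has $V\preceq W\otimes I_d$. The bound in Theorem 2 is decreasing in $V$, so

$$
\frac{n^2\mu^2}{d}\ge\log\det(\Lambda W^{-1})+(n-1)^2\log\det\Big(I+\frac{\Sigma(W^{-1}-\Lambda^{-1})}{n^2}\Big).
$$

Replace $W$ by its upper bound $(\Lambda^{-1}+M)^{-1}+o(1)$. The right side then tends to (3).

**(b), upper bound.** Put $M_0=0$. In stage $s$, run $j$ steps of Algorithm 1 with $\Delta_t=\frac1j(M_s-M_{s-1})\otimes I_d$. These steps read only the first $s$ blocks.

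The quantity $\frac1d\sum_t\operatorname{tr}(\Delta_tV_{t-1})$ is a Riemann sum for the derivative of $\log\det(\Lambda^{-1}+\cdot)$ along the polygonal path $M_0,\dots,M_p$. As $j\to\infty$, it tends to $\log\det(I+\Lambda M)$.

Take $j=n$ and $\beta=1/n$, so that $\zeta,\beta'\to0$. Theorem 3 gives the budget (3) in the limit. Its coupling, together with (8) and Cauchy–Schwarz, gives the required error matrices up to $O(\sqrt{\beta'})$. ∎

### A.7 Theorem 6

**(a)** In (4), take as reference the output law on the all-null dataset. Group privacy gives $2\mathsf I(X;Y)\le n^2\mu^2$. Taking instead the output law with $x_i$ replaced by $\bot$ gives $2\mathsf I(x_i;Y\mid x_{-i})\le\mu^2$. Now apply Lemma 2 and (9).

**(b)** Let $\ell$ be large, and set

$$
H=\max\{\ell,J\},\quad \eta=\ell^{-1/4}\le\tfrac1{96},\quad T=\lceil\ell^2\rceil,\quad a=e^{\ell/T}-1 .
$$

Assume $n\ge2/\eta$. We write $o_\ell(1)$ for a quantity that vanishes as $\ell\to\infty$, uniformly in the other parameters.

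**The unmodified releases.** The method of Theorem 4(b) releases $Y_t=\frac{(1+\zeta)\sqrt d}{n}\,\nu_tQ_t(X)+\xi_t$, where

$$
\nu_t^2=a\Big(1+\frac{\kappa^2}{v_{t-1}}\Big),\quad Q_t(X)=\sum_i\psi_t(x_i),\quad \psi_t(x)=\operatorname{clip}\Big(\frac{x-c_{t-1}}{b_t},1\Big),
$$

and $\psi_t(\bot)=0$. Call step $t$ *coarse* if $\kappa\le\eta\sqrt{v_{t-1}}$, and *fine* otherwise.

Let $T_f$ be the number of fine steps. If $T_f>0$, the first fine step has $v_{t-1}=ve^{\ell T_f/T}<\kappa^2/\eta^2$. Since $a\le2\ell/T$, $\kappa^2/v\le2H$ and $\eta^{-2}\le\sqrt H$, we obtain

$$
aT_f\le2\log(2H^{3/2}),\qquad
\sum_{\rm coarse}\nu_t^2\le(1+\eta^2)aT=(1+o_\ell(1))\ell,\qquad
\sum_{\rm fine}\nu_t^2\le aT_f+J. \tag{10}
$$

The last bound uses the telescoping identity $\sum_ta\kappa^2/v_{t-1}=J$.

**A stable center.** Let $k(X)$ be $n$ minus the largest number of non-null records in a closed ball of radius $2\kappa$. It changes by at most one between neighbors.

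We weight records as in FriendlyCore [20]. Let $f_i$ count the non-null records within $4\kappa$ of $x_i$, and put $\lambda_i=(2f_i/n-1)_+$. Null records have weight zero. Let $m(X)$ be the weighted mean whenever the total weight is positive.

Suppose that a ball of radius $2\kappa$ about a point $o$ contains at least $3n/4$ records. Each of them has weight at least $1/2$, so $\sum_i\lambda_i\ge3n/8$. Any record of positive weight is within $4\kappa$ of a record in that ball, and hence within $6\kappa$ of $o$. In particular, $\|m(X)-o\|\le6\kappa$.

Now let $X,X'$ be neighbors with $k(X)<n/8$. An optimal ball for $X$ contains at least $3n/4$ records of each dataset. The weights satisfy $\sum_i|\lambda_i-\lambda_i'|\le3$, and
$$m(X')-m(X)=\frac{\sum_i(\lambda_i'-\lambda_i)(x_i-m(X))}{\sum_i\lambda_i'},$$
where $x_i$ denotes the non-null record in the differing position. Every nonzero term has $\|x_i-m(X)\|\le12\kappa$. Thus $\|m(X')-m(X)\|\le96\kappa/n$.

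At a coarse step, $\psi_t$ is $(\eta/\kappa)$-Lipschitz. Records in the ball are within $8\kappa$ of $m(X)$, and $\|\psi_t\|\le1$ everywhere. Writing $S_t(X)=n\psi_t(m(X))$, we get

$$
\|S_t(X')-S_t(X)\|\le96\eta,\qquad \|S_t(X)-Q_t(X)\|\le2k(X)+8\eta n. \tag{11}
$$

**The mechanism.** Put $\Gamma=\log(1/(8\eta))$ and define

$$
\omega(k)=\begin{cases}1,&k\le\eta n,\\ \Gamma^{-1}\log\frac{n}{8k},&\eta n<k<n/8,\\ 0,&k\ge n/8,\end{cases}
\qquad\quad \chi(k)=\Big(1-\frac{2k}{\eta n}\Big)_+ .
$$

Keep the noise, the updates and the final projection. With $k=k(X)$, replace $Q_t$ by

$$
\widetilde Q_t=\begin{cases}(1-\omega(k))Q_t+\omega(k)S_t&\text{at coarse steps},\\[2pt] \chi(k)\operatorname{clip}\big(Q_t,\,2n\sqrt a/\nu_t\big)&\text{at fine steps}.\end{cases}
$$

The term $S_t$ is omitted when $\omega(k)=0$.

**Privacy.** Fix a transcript and neighbors with $k=k(X)\le k'=k(X')$. Put $D_t=\|\widetilde Q_t(X')-\widetilde Q_t(X)\|$.

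At a coarse step with $k\ge n/8$, we have $D_t\le1$. If $k<n/8$, then $|\omega(k')-\omega(k)|\le1/(\Gamma\max\{k,\eta n\})$, and (11) gives

$$
D_t\le(1-\omega(k'))+96\eta\,\omega(k')+|\omega(k')-\omega(k)|\,(2k+8\eta n)\le1+\frac{10}{\Gamma}.
$$

If $k'\le\eta n$, the same calculation gives $D_t\le96\eta$.

At a fine step, clipping is nonexpansive and $\chi$ is $2/(\eta n)$-Lipschitz. Hence $\nu_tD_t\le\nu_t+4\sqrt a/\eta$.

There are two cases.

- If $k\ge\eta n/2$, all fine queries vanish on both datasets. By (10),
$$\sum_t\nu_t^2D_t^2\le(1+10/\Gamma)^2(1+\eta^2)aT=(1+o_\ell(1))\ell .$$
- If $k<\eta n/2$, then $k'\le\eta n$. By Minkowski's inequality, (10) and $1/\eta\le H^{1/4}$,
$$
\sum_t\nu_t^2D_t^2\le(96\eta)^2(1+\eta^2)aT+\Big(\sqrt{J+aT_f}+\frac{4\sqrt{aT_f}}{\eta}\Big)^2\le(1+o_\ell(1))H .
$$

By Lemma 1, the mechanism is $(\mu^2/2)$-zCDP on all datasets, with $n^2\mu^2/d\le(1+\zeta)^2(1+o_\ell(1))H$.

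**Accuracy.** By (5), with probability at least $1-ne^{-d/2}$ all records lie within $2\kappa$ of $\theta$. Then $k(X)=0$, all weights equal one, and $m(X)=\bar x$.

Consider the unclipped run from A.4. With probability at least $1-\beta-Te^{-d/2}$, it satisfies $\|x_i-c_{t-1}\|\le b_t$ and $\|\bar x-c_{t-1}\|\le2\sqrt{v_{t-1}}$ for all $i,t$.

On these events, $S_t=Q_t=n(\bar x-c_{t-1})/b_t$, and this vector has norm at most $2n\sqrt a/\nu_t$. By induction on $t$, the modified mechanism agrees with the unclipped run. Its output is projected to radius $2R$, so (8) applies, and the argument of A.4 gives

$$
\mathbb E\|\nabla\mathcal L(w)\|^2\le v+12R^2\sqrt{\beta+(n+T+1)e^{-d/2}} .
$$

Choose $\ell_0$ so that the $o_\ell(1)$ term in the budget is at most $\tau/2$ for all $\ell\ge\ell_0$. Taking $\beta=1/n$ and passing to the limit completes the proof. ∎
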